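# Concealing Rare Values from an Adversary Who Knows the Algorithm, at Twice the Expected Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymization algorithm decides what to hide by looking at the data, so its decisions can betray the hidden values. In this article, we show that this leak can be closed for every algorithm, and we determine the cost.

Suppose that the cells of a table are independent, that each sensitive value set has probability at most $1/(m+1)$, and that an arbitrary algorithm selects $k$ sensitive cells on average. By changing at most $2k$ cells on average, we obtain a table that has exactly the original distribution and shows none of the selected values. For every output, an adversary who knows the whole procedure has confidence at most $1/m$ in any sensitive value set that a cell does not show. The factor 2 is optimal, and no constant factor is possible table by table.

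The same bound holds for correlated binary cells whose conditional probabilities are at most $1/(m+1)$. Under the random-worlds assumption, $2k$ swaps suffice on average, given the same rarity and, if there are several sensitive sets, a divisibility condition. We also give versions that publish nothing false. The general procedure calls the algorithm exponentially often, and we prove that this is unavoidable for black-box procedures.

Categories and Subject Descriptors: H.2.0 [**Database Management**]: General—*Security, integrity, and protection*

Additional Key Words and Phrases: Data publishing, minimality attack, attack by mechanism, downcoding, data swapping

## 1. INTRODUCTION

A data publisher usually alters only those parts of a table that need protection. Wong et al. [2009] showed that this economy is dangerous: an adversary can ask why an alteration was made and recover the original value from the answer. They called this a *minimality attack*, and placed it in the larger class of *attacks by mechanism*. They asked how much additional anonymization a defense requires, and what other attacks the anonymization process might permit.

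Later work mostly designed or analyzed particular algorithms for particular privacy models. We consider all algorithms together. The publisher selects the values to hide by any method, and we add further changes so that no attack recovers these values with confidence above $1/m$. The question is how many further changes are needed.

### 1.1 Attack on a Concealed Value

A clinic has 200 patients, each HIV-positive independently with probability 0.1. Its algorithm overwrites every positive entry with "negative" if the first patient is positive, and otherwise changes nothing. As in global recoding, one tuple triggers changes in many others.

A published table with no positive entry appears harmless. However, a truly all-negative table has probability below $10^{-9}$. The adversary is therefore almost certain that the first patient is positive.

*Observation 1.* A value can be disclosed by the changes made to other cells.

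This example can be repaired by inserting false positives wherever the true ones have been wiped out. For a general algorithm the repair is less clear. The positions of the changes may encode the hidden values in any manner, including one that survives random noise. Any additional change chosen from the data may also leak.

*Observation 2.* A general defense must hide its own decisions as well as those of the algorithm.

Our defense draws a secret *shadow table* and exchanges some cells between it and the real table. We choose the exchanges so that the **joint** distribution of the two tables does not change. Every removed value then lies in a table that, given the published one, is distributed as a fresh shadow.

### 1.2 Contributions

Our positive results assume that sensitive values are rare under one of the three priors of Section 3. Costs are expectations under that prior.

First, for any algorithm that selects $k$ sensitive cells on average, $2k$ changes suffice, or $2k$ swaps under random worlds (Theorem 1). The factor does not depend on the algorithm, the table size, or $m$. For independent cells it is optimal (Theorem 2).

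Second, we give faithful forms of the defense, in which nothing false is published (Theorem 3).

Third, we apply these results to generalization. For independent cells and tree taxonomies in which every child is rare within its parent, any generalization algorithm can be protected at a constant multiple of its information loss (Theorem 4). Under random worlds with one sensitive set, any $l$-diversity algorithm yields a faithful table in which every individual has credibility at most $2/l$. This table alters at most four times as many tuples on average (Theorem 5).

Fourth, for independent cells the defense needs at most $2^n$ calls to the algorithm on a table of $n$ cells, and $n+1$ calls if the algorithm decides in one pass (Theorem 6). Every black-box defense with constant overhead needs $2^{\Omega(n)}$ calls (Theorem 7).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the main result, Section 5 extends it, and Section 6 treats computation. All proofs are in the Appendix.

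## 2. RELATED WORK

Attacks that use knowledge of the algorithm were identified by Wong et al. [2009] and Zhang et al. [2007]. The algorithm MASK of Wong et al. distorts sensitive values so that the altered classes resemble unaltered ones. That idea is our starting point. Its analysis, however, does not compute the adversary's posterior for the distorted values.

Xiao et al. [2010a] define this posterior for an adversary who knows the entire algorithm, and we adopt their adversary. They give three safe $l$-diversity algorithms and evaluate their utility experimentally. Jin et al. [2010] give tools for amending unsafe algorithms, in the spirit of simulatable auditing [Kenthapadi et al. 2005]. Cormode et al. [2010] identify classes of algorithms on which the attack gains nothing or only a constant factor. Cohen [2022] proves that, for suitable distributions and hierarchies, every minimal hierarchical anonymizer can be *downcoded*: its generalized values can be correctly refined. A recent preprint [arXiv:2612.46011] limits the leakage from the pattern of cells masked for a deletion request. To our knowledge, none of these works bounds the additional loss needed to protect an arbitrary algorithm.

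Randomization applied independently of the data [Evfimievski et al. 2003] needs no secret algorithm. The same is true of suitably randomized data swapping [Dalenius and Reiss 1982; Bailie et al. 2023]. These guarantees do not cover an arbitrary data-dependent choice of the cells to change.

Several ingredients of our method have precedents. Invariant post-randomization [Gouweleeuw et al. 1998] and posterior sampling [Blau and Michaeli 2018] restore a distribution after a perturbation, but may undo the required changes. Provos [2001] uses compensating changes to restore a histogram in steganography. For independent cells, our shadow is a knockoff in the sense of Candès et al. [2018], whose distribution is invariant under exchanging a *fixed* set of cells. Our step is to enlarge an *arbitrary data-dependent* set so that this invariance survives. The symmetry involved resembles that of random-turn games [Peres et al. 2007]. Section 5.1 uses the exchangeable sampling device of Besag and Clifford [1989]. The hidden signal behind Theorem 7 is in the spirit of kleptography [Young and Yung 1997].

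## 3. PROBLEM DEFINITION

A table is a random vector $X=(X_1,\dots,X_n)$ of *cells* with finite domains. Attributes already known to the adversary are fixed and are not counted as cells. Each cell has a family of pairwise disjoint *sensitive value sets*. The number of cells in which tables $x$ and $z$ differ is $d(x,z)$. Throughout, $m\ge2$ is an integer.

*Assumption 1 (Prior).* The distribution $\mu$ of $X$ is of one of the following types.

- **(I) Independent.** The cells are independent, and each sensitive value set has probability at most $1/(m+1)$.
- **(D) Dependent.** The cells are binary, $\{1\}$ is the only sensitive set, and $\Pr[X_i=1\mid\text{all other cells}]\le 1/(m+1)$.
- **(R) Random worlds.** All cells have the same sensitive sets, and $X$ is a uniformly random arrangement of a fixed multiset. Each sensitive set accounts for at most $n/(m+1)$ entries. Either there is one sensitive set, or $2(m+1)$ divides $n$.

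*Definition 1 (Rule).* A *rule* is any map, possibly randomized, from $X$ to a set $S$ of cells that hold sensitive values. We write $k=\mathbb E|S|$.

An anonymization algorithm defines a rule, namely the set of sensitive cells that it suppresses, generalizes, or distorts. We assume nothing about how it chooses them.

*Definition 2 (Wrapper).* A *wrapper* for a rule is a randomized map from $(X,S)$ to a table $Z$ with the following property. For each $i\in S$, the value $Z_i$ lies outside the sensitive set containing $X_i$.

*Assumption 2 (Adversary Knowledge).* The adversary knows $\mu$, the rule, the wrapper, and the output. The adversary has no other information about $X$ or about the publisher's random choices. *Credibility* means posterior probability given this knowledge.

*Definition 3 ($m$-Concealment).* A wrapper is *$m$-concealing* if
$$\Pr[X_i\in s\mid Z=z]\le 1/m$$
for every possible output $z$, every cell $i$, and every sensitive set $s$ with $z_i\notin s$.

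This is the $m$-confidentiality bound of Wong et al., imposed on everything that the output does not show. It covers every value selected by the rule, on every table and in every run. Values that the rule leaves visible are not covered; Section 5.3 deals with those.

## 4. BALANCED EXCHANGE: SOURCE OF PROTECTION

### 4.1 Shadow Tables

The main theorem needs one shadow table. We construct $m$ of them, for use in Section 5.

LEMMA 1. *Under Assumption 1, there are random tables $V^1,\dots,V^m$ with the following properties.*

1. *Given $X$, they are exchangeable.*
2. *For every cell $i$ and sensitive set $s$, at most one of $X_i,V^1_i,\dots,V^m_i$ lies in $s$.*

*Under (I) and (D), the cells of $V^1$ are independent given $X$.*

For independent binary cells, for example, one may give a positive cell negative shadows, and give a negative cell at most one positive shadow. From now on we use the shadows constructed in the proof, drawn independently of $S$ given $X$. We write $V=V^1$. The two properties imply
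$$\Pr[V_i\in s\mid X]\le 1/m.\tag{1}$$

### 4.2 Balancing

4.2.1 *An Example.* Suppose that the real and shadow values of cell 1 are $a$ and $b$ in some order, and those of cell 2 are $c$ and $d$. Let the four possibilities for $X$ be equally likely. Table I shows a rule.

Table I. Balancing a Rule on Two Cells

| $X$ | $S$ | Exchange $S$ only | After step 1 | After step 2 |
|---|---|---|---|---|
| $ac$ | $\{1\}$ | $bc$ | $bc$ | $bd$ |
| $ad$ | $\emptyset$ | $ad$ | $ad$ | $ad$ |
| $bc$ | $\emptyset$ | $bc$ | $ac$ | $ac$ |
| $bd$ | $\{2\}$ | $bc$ | $bd$ | $bc$ |

Exchanging only the selected cells sends three tables to $bc$. Instead, we treat the cells one at a time. In step $j$, we pair the rows whose *current* tables differ only in cell $j$. If either row of a pair originally selected $j$, both make the exchange. Each step permutes the four tables, and each required change causes at most one extra change.

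4.2.2 *General Formula.* In general, we make equal amounts of probability cross each pair in the two directions.

LEMMA 2. *Let $\nu$ be a distribution on a finite set $\Omega$, and let $\sigma_1,\dots,\sigma_N$ be involutions of $\Omega$. Let $\omega_0\sim\nu$ and $D\subseteq\{1,\dots,N\}$ have any joint distribution. Suppose that for each $j$ there is a set $\Omega_j$, invariant under every $\sigma_i$ with $i\ne j$, such that*

- *$j\in D$ implies $\omega_0\in\Omega_j$, and*
- *$\nu(\sigma_j\omega)\ge\nu(\omega)$ for all $\omega\in\Omega_j$.*

*Then there is a random set $U\supseteq D$, with $\Pr[j\in U]\le2\Pr[j\in D]$ for all $j$, such that each of the states*
$$\omega_j=\begin{cases}\sigma_j\omega_{j-1}&\text{if }j\in U,\\ \omega_{j-1}&\text{otherwise}\end{cases}$$
*has distribution $\nu$.*

We apply this lemma to the real table and its shadow together.

LEMMA 3. *Under Assumption 1, for every rule there is a random set of cells $U\supseteq S$ such that exchanging $X_i$ with $V_i$ for all $i\in U$ turns $(X,V)$ into a pair $(Z,W)$ with the same distribution.*

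*Under (I) and (D), $\Pr[i\in U]\le2\Pr[i\in S]$ for each $i$. Under (R), $Z$ arises from $X$ by $|U|/2$ disjoint swaps, and $\mathbb E|U|\le4k$.*

### 4.3 The Price of Concealment

THEOREM 1. *Under Assumption 1, every rule has an $m$-concealing wrapper whose output $Z$ has distribution exactly $\mu$. Moreover:*

1. *Under (I) and (D), $\Pr[Z_i\ne X_i]\le2\Pr[i\in S]$ for each cell, so $\mathbb E\,d(X,Z)\le2k$. For every possible output $z$, every set $F$ of cells, and all sensitive sets $s_i\not\ni z_i$,*
$$\Pr[X_i\in s_i\text{ for all }i\in F\mid Z=z]\le m^{-|F|}.$$
2. *Under (R), $Z$ arises from $X$ by at most $2k$ swaps in expectation.*

Since $Z$ has distribution $\mu$, every statistic has the same sampling distribution on the published table as on the original. Under (R), the wrapper needs no model beyond the histogram of $X$, which it preserves. It therefore works simultaneously for all exchangeable priors supported on histograms that satisfy (R).

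The next theorem shows that the factor 2 and the use of expectations are necessary. So is the rarity threshold, if the distribution is to be preserved.

THEOREM 2. *Let the cells be independent bits, each taking the sensitive value 1 with a fixed probability $p\in(0,1)$.*

1. *There is a rule for which every 2-concealing wrapper has $\mathbb E\,d(X,Z)\ge(2-o(1))k$ as $n\to\infty$, whether or not it preserves $\mu$.*
2. *For odd $n\ge3$, there is a deterministic rule for which no 2-concealing wrapper satisfies $\mathbb E[d(X,Z)\mid X=x]\le\frac n2|S(x)|$ for all $x$.*
3. *If $p>1/(m+1)$, there is a rule with no $m$-concealing wrapper that preserves $\mu$.*

## 5. GENERAL MODEL

### 5.1 Faithful Publication

A publisher who may not state false values can release a *lineup*: an unordered list of $m$ tables, one of which is the true table. Let $R$ be the set of cells on which these tables do not all agree. The *starred table* shows the true values outside $R$ and suppresses the cells in $R$.

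THEOREM 3. *Under Assumption 1, every rule has a random lineup $L$ whose entries are equally likely to be the true table, given $L$, and for which the following hold.*

1. *$S\subseteq R$. Also, $\mathbb E|R|\le2mk$ under (I) and (D), and $\mathbb E|R|\le4mk$ under (R).*
2. *For every $i\in S$, the sensitive set containing $X_i$ has credibility exactly $1/m$ at cell $i$, given $L$.*
3. *If the output $O$ is either $L$ or the starred table, then for all cells $i$ and sensitive sets $s$,*
$$\Pr[i\in S\text{ and }X_i\in s\mid O]\le1/m.\tag{2}$$
4. *If $m=2$, every sensitive set has credibility at most $1/2$ at every suppressed cell, given the starred table.*

*Conversely, if each cell has one sensitive set, every method that suppresses a set $R\supseteq S$ and satisfies (2) has $\mathbb E|R|\ge mk$.*

### 5.2 Generalization Along Taxonomies

Let each cell have a tree taxonomy whose leaves are its values, all of positive probability. A generalization algorithm replaces $X_i$ by an ancestor $N_i$, possibly $X_i$ itself. Its loss is $\sum_ic_i(N_i)$, where $c_i\ge0$ vanishes on leaves.

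As in Definition 7 of Wong et al. [2009], replacing $X_i$ by another leaf $Z_i$ is charged at their nearest common ancestor $X_i\vee Z_i$.

THEOREM 4. *Suppose that the cells are independent and that each nonroot node has at most $1/(m+1)$ of the probability of its parent. Consider any generalization algorithm, with expected loss $\lambda$.*

1. *One can publish a table $Z\sim\mu$ with expected loss at most $2\lambda$, such that every node not containing $Z_i$ has credibility at most $1/m$. These nodes include every node strictly below $N_i$ that contains $X_i$.*
2. *One can instead publish nodes $N'_i$ at or above $N_i$, with expected loss at most $4\lambda$, such that every node strictly below $N'_i$ has credibility at most $1/2$.*

Under these assumptions, further generalization alone thus prevents downcoding with confidence above $1/2$. The new table need not retain syntactic properties, such as groups of identical rows.

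### 5.3 $l$-Diversity Algorithms

We return to the setting of Wong et al. Each cell is the sensitive attribute of one individual, whose quasi-identifier (QID) is a public ground value. We measure loss by the number of tuples altered, as in Xiao et al. [2010b].

THEOREM 5. *Assume (R) with $m=l$ and one sensitive set. Let an arbitrary algorithm produce an $l$-diverse table by generalizing the QIDs of $g$ tuples in expectation. Then one can publish a faithful table that suppresses the QIDs of at most $4g$ tuples in expectation and leaves the other tuples intact. For every output, every individual is linked to the sensitive set with credibility at most $2/l$.*

## 6. ALGORITHM

Under (I) and (R), the wrapper does not need to compute the probabilities in Lemma 2. Fix the rule's random choices. The set $D$ is then a function $D(\omega_0)$ of the initial state, and one call to the rule evaluates it. The states and involutions are those in the proof of Lemma 3.

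**Algorithm 1 – BALANCE**

1. Draw the shadow and form the initial state $\omega$. Set $D\leftarrow D(\omega)$.
2. For $j=1,\dots,N$: if $j\in D$ or $j\in\mathrm{BACK}(j-1,\sigma_j\omega)$, set $\omega\leftarrow\sigma_j\omega$.
3. Publish the table in $\omega$ and discard its shadow.

**Procedure** $\mathrm{BACK}(j,\omega)$

1. If $j=0$, return $D(\omega)$.
2. Set $D_0\leftarrow\mathrm{BACK}(j-1,\omega)$ and $D_1\leftarrow\mathrm{BACK}(j-1,\sigma_j\omega)$.
3. Return $D_1$ if $j\in D_0\cup D_1$, and $D_0$ otherwise.

A rule is *one-pass* if its decision about cell $j$ depends only on $X_1,\dots,X_j$ and its random choices.

THEOREM 6. *Under (I) and (R), BALANCE achieves Theorem 1 with at most $2^n$ calls to the rule and polynomial additional space. Under (I), $n+1$ calls suffice for a one-pass rule.*

A *black-box wrapper* is one randomized algorithm that serves as a wrapper for every deterministic rule, and accesses the rule only by calling it on tables of its choice.

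THEOREM 7. *Let the cells be independent bits, each taking the sensitive value 1 with a fixed probability $p\in(0,1/3]$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$.*

*For every black-box wrapper making at most $2^{cn}$ calls, there is a deterministic rule that never selects more than $\varepsilon n$ cells, on which the wrapper either is not 2-concealing or has $\mathbb E\,d(X,Z)\ge pn/1000$.*

For the same rule, Theorem 1 needs only $2\varepsilon n$ changes. Hence no efficient black-box method, including the addition of random decoys, has constant overhead for all rules.

## 7. CONCLUSION

For the priors studied here, the values selected by any algorithm can be protected against every attack by mechanism at a constant multiple of the expected cost. For independent cells the best constant is exactly 2, and black-box defenses with constant overhead require exponential time.

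Two questions remain open. We have not extended part 4 of Theorem 3 to $m\ge3$: there, the starred table alone is guaranteed only to satisfy (2). We also do not know which algorithms, beyond one-pass rules, can be balanced in polynomial time.

## REFERENCES

arXiv:2612.46011. Meaningful probabilistic data deletion under dependencies. Preprint.

BAILIE, J., GONG, R., AND MENG, X.-L. 2023. Can swapping be differentially private? A refreshment stirred, not shaken. Working paper.

BESAG, J. AND CLIFFORD, P. 1989. Generalized Monte Carlo significance tests. *Biometrika 76*.

BLAU, Y. AND MICHAELI, T. 2018. The perception-distortion tradeoff. In *CVPR*.

CANDÈS, E., FAN, Y., JANSON, L., AND LV, J. 2018. Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection. *J. Royal Statist. Soc. B 80*.

COHEN, A. 2022. Attacks on deidentification's defenses. In *USENIX Security*.

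CORMODE, G., SRIVASTAVA, D., LI, N., AND LI, T. 2010. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *PVLDB 3*, 1045–1056.

DALENIUS, T. AND REISS, S. P. 1982. Data-swapping: A technique for disclosure control. *J. Statist. Plann. Inference 6*.

EVFIMIEVSKI, A., GEHRKE, J., AND SRIKANT, R. 2003. Limiting privacy breaches in privacy preserving data mining. In *PODS*.

GOUWELEEUW, J., KOOIMAN, P., WILLENBORG, L., AND DE WOLF, P.-P. 1998. Post randomisation for statistical disclosure control: Theory and implementation. *J. Official Statist. 14*.

HOEFFDING, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*.

JIN, X., ZHANG, N., AND DAS, G. 2010. Algorithm-safe privacy-preserving data publishing. In *EDBT*.

KENTHAPADI, K., MISHRA, N., AND NISSIM, K. 2005. Simulatable auditing. In *PODS*.

PERES, Y., SCHRAMM, O., SHEFFIELD, S., AND WILSON, D. B. 2007. Random-turn Hex and other selection games. *Amer. Math. Monthly 114*.

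PROVOS, N. 2001. Defending against statistical steganalysis. In *USENIX Security*.

WONG, R. C.-W., FU, A. W.-C., WANG, K., AND PEI, J. 2009. Anonymization-based attacks in privacy-preserving data publishing. *ACM Trans. Database Syst. 34*, 2, Article 8.

XIAO, X. AND TAO, Y. 2006. Anatomy: Simple and effective privacy preservation. In *VLDB*.

XIAO, X., TAO, Y., AND KOUDAS, N. 2010a. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM Trans. Database Syst. 35*, 2.

XIAO, X., YI, K., AND TAO, Y. 2010b. The hardness and approximation algorithms for l-diversity. In *EDBT*.

YOUNG, A. AND YUNG, M. 1997. Kleptography: Using cryptography against cryptography. In *EUROCRYPT*.

ZHANG, L., JAJODIA, S., AND BRODSKY, A. 2007. Information disclosure under realistic assumptions: Privacy versus optimality. In *CCS*.

## APPENDIX: PROOFS OF LEMMAS AND THEOREMS

**PROOF OF LEMMA 1.**

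*Case (I).* Treat the cells independently. Divide the circle $\mathbb R/\mathbb Z$ into half-open arcs, one for each value of cell $i$, with lengths equal to the probabilities. Place the values of each sensitive set consecutively.

Choose $\theta$ uniformly in the arc of $X_i$, so that $\theta$ is uniform on the circle. Choose a uniform permutation $\pi$ of $\{1,\dots,m\}$. Let $V^a_i$ be the value at $\theta+\pi(a)/(m+1)$.

Property 1 follows from the choice of $\pi$. A sensitive set occupies a half-open arc of length at most $1/(m+1)$. Such an arc contains at most one of $m+1$ equally spaced points, which gives property 2.

*Case (D).* If $X_i=1$, set every $V^a_i$ to 0. If $X_i=0$, choose $a$ uniformly, set $V^a_i=1$, and set the others to 0. Make these choices independently across cells. Both properties are immediate.

*Case (R).* Regard the $n$ entries of the multiset as distinct *tokens*, labeling equal entries at random. Then $X$ is a uniform bijection from cells to tokens. We construct involutions $\tau_1,\dots,\tau_m$ of the tokens such that, for each token $u$, at most one entry of the list $u,\tau_1u,\dots,\tau_mu$ lies in any given sensitive set.

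If there is one sensitive set, assign $m$ nonsensitive tokens to each sensitive token, using no token twice. Let $\tau_a$ transpose each sensitive token with its $a$th assigned token and fix the rest.

Otherwise, list the tokens with each sensitive set consecutive, and deal them cyclically into $n/(m+1)$ groups. As in Anatomy [Xiao and Tao 2006], each group has at most one token from each sensitive set. The number of groups is even, so we can pair them. Index a pair of groups as $u_0,\dots,u_m$ and $u'_0,\dots,u'_m$, giving tokens from the same sensitive set the same index. Let $\tau_a$ transpose $u_r$ with $u'_{r+a}$, with indices modulo $m+1$. The list for $u_r$ consists of $u_r$ and all $u'_t$ with $t\ne r$, so it has the required property. The same holds for $u'_r$.

In both cases, choose one uniform permutation $\pi$ and set $V^a_i=\tau_{\pi(a)}X_i$. Labels are erased before anything is published. □

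**PROOF OF LEMMA 2.** We decide whether $j\in U$ for $j=1,\dots,N$ in turn. Suppose that $\omega_{j-1}\sim\nu$. Define
$$f(\omega)=\Pr[\omega_{j-1}=\omega,\ j\in D],\qquad h(\omega)=\max\{f(\omega),f(\sigma_j\omega)\}.$$

We claim that $h\le\nu$. Clearly $f(\omega)\le\nu(\omega)$. If $f(\sigma_j\omega)>0$, then $\sigma_j\omega\in\Omega_j$, because the earlier steps preserve $\Omega_j$. Hence $f(\sigma_j\omega)\le\nu(\sigma_j\omega)\le\nu(\omega)$.

If $j\in D$, put $j$ in $U$. If $j\notin D$ and $\omega_{j-1}=\omega$, put $j$ in $U$ with probability
$$\frac{h(\omega)-f(\omega)}{\nu(\omega)-f(\omega)}.$$
When the denominator is zero, this case has probability zero. Thus $\Pr[\omega_{j-1}=\omega,\ j\in U]=h(\omega)$. Since $h(\sigma_j\omega)=h(\omega)$,
$$\Pr[\omega_j=\omega]=\nu(\omega)-h(\omega)+h(\sigma_j\omega)=\nu(\omega).$$
Finally, $\Pr[j\in U]=\sum_\omega h(\omega)\le2\sum_\omega f(\omega)=2\Pr[j\in D]$. □

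**PROOF OF LEMMA 3.** Under (I) and (D), apply Lemma 2 with $\omega_0=(X,V)$ and $D=S$. The involution $\sigma_j$ exchanges the two entries of cell $j$. We check the hypotheses.

*Case (I).* In the construction for cell $j$, put $t=\pi(1)$. The map
$$(\theta,t)\mapsto\Big(\theta+\frac t{m+1},\ m+1-t\Big)$$
preserves the distribution of $(\theta,t)$ and exchanges $X_j$ with $V_j$. By independence across cells, $\sigma_j$ preserves $\nu$. Take $\Omega_j=\Omega$.

*Case (D).* Let $\Omega$ consist of the pairs $(x,v)$ with no common 1. Writing $|x|$ for the number of 1s,
$$\nu(x,v)=\mu(x)\,m^{-|v|}(1-1/m)^{n-|x|-|v|}.$$
Take $\Omega_j=\{(x,v):x_j=1\}$. On this set, $\sigma_j$ preserves $|x|+|v|$ and increases $|v|$ by one. It replaces $x$ by a table $x'$ with $\mu(x')\ge m\mu(x)$, by (D). So it does not decrease $\nu$.

*Case (R).* Condition on $\tau=\tau_{\pi(1)}$, which is independent of $(X,S)$. Let $\Omega$ be the set of bijections from cells to tokens, with the uniform distribution. Let $\sigma_j$ apply the $j$th transposition of $\tau$, and take $\Omega_j=\Omega$.

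Let $D$ index the transpositions that contain a token held by a cell of $S$. Every sensitive token is moved by $\tau$, and $|D|\le|S|$. Lemma 2 gives a uniform bijection $Z$ after at most $2k$ disjoint transpositions in expectation. Let $U$ be the set of cells that they involve.

The table $Z$ is uniform for each $\tau$, so $(Z,\tau Z)$ has the distribution of $(X,\tau X)=(X,V)$. It is also the pair obtained by exchanging $X$ and $V$ on $U$. □

**PROOF OF THEOREM 1.** Publish the table $Z$ of Lemma 3. That lemma gives its distribution and the cost bounds. If $i\in S$, then $Z_i=V_i$. By property 2 of Lemma 1, this value lies outside the sensitive set containing $X_i$. So we have a wrapper.

For every cell, $X_i\in\{Z_i,W_i\}$. If $z_i\notin s$, then Lemma 3 and (1) give
$$\Pr[X_i\in s\mid Z=z]\le\Pr[W_i\in s\mid Z=z]=\Pr[V_i\in s\mid X=z]\le1/m.$$
Under (R), this holds for every labeling of $z$, and hence after the labels are erased.

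The same argument bounds the joint probability in part 1 by $\Pr[V_i\in s_i\text{ for all }i\in F\mid X=z]$. Under (I) and (D), conditional independence makes this at most $m^{-|F|}$. □

**PROOF OF THEOREM 2.**

*Part 1.* The rule selects all 1s if $X_1=1$, and nothing otherwise. Let $w(x)$ count the 1s in cells $2,\dots,n$, and put $M=(n-1)p$. Then $k=p(M+1)$.

For every $z$ we have
$$\Pr[Z=z,X_1=1]\le\Pr[Z=z,X_1=0].\tag{3}$$
If $z_1=1$, the left side is zero. If $z_1=0$, the inequality is 2-concealment.

When $X_1=1$, the tables $X$ and $Z$ have no common 1, so $d(X,Z)\ge w(X)+w(Z)$. When $X_1=0$, we use $d(X,Z)\ge(M-w(Z))^+-|w(X)-M|$. Since $\mathbb E|w(X)-M|\le\sqrt M$, inequality (3) gives
$$\mathbb E\,d(X,Z)\ge pM+\sum_z\Pr[Z=z,X_1=1]\big(w(z)+(M-w(z))^+\big)-\sqrt M.$$
The sum is at least $pM$. The right side is therefore at least $2pM-\sqrt M=(2-o(1))k$.

*Part 2.* The rule selects nothing if $|x|<n/2$, all 1s if $n/2<|x|<n$, and only cell 1 if $|x|=n$.

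A wrapper with the stated cost leaves tables of the first kind unchanged. On tables of the second kind, its output has fewer than $n/2$ ones. An output with more than $n/2$ ones would therefore identify the all-ones table while showing 0 in cell 1, contrary to 2-concealment. So the all-ones table always undergoes more than $n/2$ changes, a contradiction.

*Part 3.* Let the rule select cell 1 whenever it is 1. If $Z\sim\mu$, then $\Pr[X_1=1\mid Z_1=0]=p/(1-p)>1/m$. □

**PROOF OF THEOREM 3.** Run the construction of Lemma 3. Let $K(z,w)$ be the conditional distribution of $(X,S,U)$ given $(Z,W)=(z,w)$. Put $W^1=W$ and $(X^1,S^1,U^1)=(X,S,U)$.

With fresh randomness, draw $W^2,\dots,W^m$ from the conditional distribution of $V^2,\dots,V^m$ given $(X,V^1)$, evaluated at $(Z,W)$. Then $(Z,W^1,\dots,W^m)$ has the distribution of $(X,V^1,\dots,V^m)$. For each $a\ge2$, draw $(X^a,S^a,U^a)$ independently from $K(Z,W^a)$. Let $L$ be the multiset $\{X^1,\dots,X^m\}$.

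Given $(Z,W^1,\dots,W^m)$, all $m$ triples are independent with distributions $K(Z,W^a)$. The $W^a$ are exchangeable given $Z$, so the triples are exchangeable. Hence the true table is a uniform entry of $L$, and
$$\Pr[X_i\in s\mid L]=\frac1m\,|\{a:X^a_i\in s\}|.\tag{4}$$

We have $X^a_i=W^a_i$ for $i\in U^a$, and $X^a_i=Z_i$ otherwise. Thus $R\subseteq\bigcup_aU^a$. Each $U^a$ is distributed as $U$, which gives the bounds on $\mathbb E|R|$.

Suppose that $i\in S^a$ and $X^a_i\in s$. Then $W^a_i\in s$. By property 2 of Lemma 1, neither $Z_i$ nor any other $W^b_i$ lies in $s$. So $X^b_i\notin s$ for all $b\ne a$. This proves $S\subseteq R$ and, with (4), part 2.

It also shows that at most one index $a$ has $i\in S^a$ and $X^a_i\in s$. Exchangeability gives (2) for $L$. The starred table is a function of $L$, so (2) holds for it by averaging.

If $m=2$ and $i\in R$, then $X^1_i$ and $X^2_i$ are different entries of the list $Z_i,W^1_i,W^2_i$. At most one of them lies in $s$. Equation (4) and averaging give part 4.

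For the converse, (2) reads $\Pr[i\in S\mid O]\le1/m$. This probability is zero when $i\notin R$. Hence $\Pr[i\in S]\le\Pr[i\in R]/m$, and we sum over $i$. □

**PROOF OF THEOREM 4.** For each cell $i$ and each internal node $u$ of its taxonomy, introduce a *pointer* from $u$ to one of its children. If $u$ lies above $X_i$, it points toward $X_i$. Otherwise, choose it independently, giving child $v$ probability $\mu_i(v)/\mu_i(u)$, where $\mu_i$ is the distribution of $X_i$.

Equivalently, draw all pointers independently with these probabilities and find $X_i$ by following them from the root. The pointers therefore form a table of type (I), in which each child is a sensitive set. Let the rule select the pointer $(i,N_i)$ whenever $N_i$ is internal.

*Part 1.* Apply Theorem 1, and obtain $Z_i$ by following the new pointers. Then $Z\sim\mu$. If $Z_i\ne X_i$, the pointer at $X_i\vee Z_i$ has changed. Therefore
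$$\mathbb E\,c_i(X_i\vee Z_i)\le\sum_uc_i(u)\cdot2\Pr[N_i=u]=2\,\mathbb E\,c_i(N_i).$$

Let $v$ be a node not containing $Z_i$, and put $u=v\vee Z_i$. For $X_i$ to lie under $v$, the true pointer at $u$ must point toward $v$. The new pointer does not. This event thus has probability at most $1/m$ given all the new pointers, and hence given $Z$.

Finally, if $N_i$ is internal, its pointer changes. So $Z_i$ does not lie under the child of $N_i$ that contains $X_i$.

*Part 2.* The hypothesis for $m$ implies the hypothesis for 2. Apply Theorem 3 with $m=2$ to the pointers. Let $X^1_i=X_i$ and $X^2_i$ be the two resulting leaves, and publish $N'_i=X^1_i\vee X^2_i$.

If $N_i$ is internal, the two pointer tables differ there. So $N'_i$ is at or above $N_i$. If $N'_i=u$ is internal, then $(i,u)\in U^1\cup U^2$, which has probability at most $4\Pr[N_i=u]$. This bounds the expected loss by $4\lambda$.

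A node strictly below $N'_i$ contains at most one of the two leaves. They are equally likely given the lineup, and the output is a function of the lineup. The credibility bound follows. □

**PROOF OF THEOREM 5.** Shuffle the sensitive values uniformly within each class of equal QIDs, obtaining $X'$. The multiset of tuples is unchanged, and $X'$ satisfies (R). Run the algorithm on $X'$, and let $S$ be the set of sensitive tuples that it generalizes. The generalized tuples form $l$-diverse classes of their own, so $\mathbb E|S|\le g/l$.

Apply Theorem 3 with $m=l$, and suppress the QIDs of the tuples in $R$. Then $\mathbb E|R|\le4g$. The output $O$ is a faithful generalization of the original tuples. It is determined by the starred table and the fixed histogram.

Let individual $i$ belong to the QID class $C$. Given $X'$ and all later random choices, $X$ is a uniform rearrangement of $X'$ within classes. Hence
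$$\Pr[X_i\in s\mid O]=\frac1{|C|}\,\mathbb E\big[\,|\{j\in C:X'_j\in s\}|\ \big|\ O\big].$$

The tuples of $C$ that the algorithm leaves intact form an $l$-diverse class, if there are any. So at most $|C|/l$ sensitive tuples of $C$ lie outside $S$. By (2), the conditional expected number inside $S$ is also at most $|C|/l$. The credibility is at most $2/l$. □

**PROOF OF THEOREM 6.** Under (I) and (R), every $\sigma_j$ preserves $\nu$. We show by induction that the first $j$ steps of Lemma 2 form a $\nu$-preserving permutation $\rho_j$ of the support of $\nu$, and that $\mathrm{BACK}(j,\omega)=D(\rho_j^{-1}\omega)$.

This is clear for $j=0$. In step $j$, the quantity $f(\omega)$ equals $\nu(\omega)$ if $j\in D(\rho_{j-1}^{-1}\omega)$, and is zero otherwise. The step therefore transposes $\omega$ and $\sigma_j\omega$ exactly when
$$j\in D(\rho_{j-1}^{-1}\omega)\cup D(\rho_{j-1}^{-1}\sigma_j\omega).$$
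This proves both claims, and shows that BALANCE performs these steps.

The procedure $\mathrm{BACK}(j,\cdot)$ makes $2^j$ calls and has recursion depth $j$. The total number of calls is at most $1+\sum_{j=1}^N2^{j-1}=2^N\le2^n$.

For a one-pass rule, process the cells in the order $n,\dots,1$. When cell $j$ is reached, cells $1,\dots,j$ still hold their original values. The current state thus determines whether $j\in S$. Cell $j$ is exchanged exactly when the rule selects it either on $X$, or on $X$ with $X_j$ replaced by $V_j$. This takes $n+1$ calls. □

**PROOF OF THEOREM 7.** Identify a table with its set of 1s. Put $\eta=p/100$ and $\beta=\varepsilon/4$. Choose $0<\alpha\le\min(\varepsilon,p)/4$ so small that, with $a=\lceil\alpha n\rceil$,
$$\binom na\le e^{\eta\beta n/4}\quad\text{for all large }n.\tag{5}$$
Let $c=\alpha/100$. We may assume that the wrapper first calls the rule on $X$ and never repeats a call. It makes at most $Q=2^{cn}+1$ calls.

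*A random rule.* For each $a$-set $A$ of cells, draw an independent set $B_A$ that contains each cell independently with probability $\beta$. Call a table $y$ *typical* if $\big||y|-pn\big|\le\eta n$. For each typical $y$, draw an independent uniform $a$-subset $A(y)$ of $y$. Define
$$S(y)=A(y)\cup\big(y\cap B_{A(y)}\big)$$
for typical $y$, and $S(y)=\emptyset$ otherwise.

By the Chernoff bound and (5), with probability $1-o(1)$ every $B_A$ has at most $2\beta n$ elements. In that case $|S(y)|\le\varepsilon n$ for all $y$.

*The view.* The *view* consists of $X$, the wrapper's random choices, and the pairs $(A(y),\,y\cap B_{A(y)})$ for its typical calls $y$. It determines $Z$. With probability $1-o(1)$, the following three statements hold.

1. $X$ is typical.
2. The sets $A(y)$ for different typical calls are different.
3. Every typical call $y$ with $|y\setminus X|\le7\eta n$ has $|A(y)\cap X|\ge3a/4$.

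Statement 1 follows from the law of large numbers. For statement 2, each new $A(y)$ is uniform among at least $\binom{2a}a\ge2^a$ sets. The failure probability is thus at most $Q^22^{-a}=o(1)$.

For statement 3, both $X$ and $y$ are fixed before $A(y)$ is revealed, and $|y\setminus X|/|y|\le7/99<1/8$. By the inequality of Hoeffding [1963] for sampling without replacement, the fraction of $A(y)$ outside $X$ exceeds its mean by $1/8$ with probability at most $e^{-a/32}$. The total failure probability is at most $Qe^{-a/32}=o(1)$.

*Suspect sets.* Call an $a$-set $A$ *suspect* if $A\cap Z=\emptyset$ and $|Z\cap B_A|\le2\eta\beta n$. Fix a view that satisfies statements 1–3 and has $d(X,Z)\le\eta n$.

Given this view, the unrevealed membership bits of the sets $B_A$ remain independent with mean $\beta$. If $A=A(y)$ for a call $y$, these are the bits outside $y$. For any other $A$, they are all the bits.

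The set $A(X)$ is suspect with conditional probability $1-o(1)$. Indeed, $Z$ avoids $S(X)$, so it avoids $A(X)$ and meets $B_{A(X)}$ only within $Z\setminus X$. This last set has at most $\eta n$ cells. The Chernoff bound gives failure probability at most $e^{-\eta\beta n/3}$.

On the other hand, if $B_A$ has at least $4\eta n$ unrevealed bits in $Z$, then $A$ is suspect with probability at most $e^{-\eta\beta n/2}$. By (5), with probability $1-o(1)$ no such $A$ is suspect. Since $|Z|\ge98\eta n$, every suspect set is then $A(y)$ for a typical call $y$ with $|Z\setminus y|<4\eta n$. For this call, $|X\setminus y|\le5\eta n$, and so
$$|y\setminus X|=|y|-|X|+|X\setminus y|\le7\eta n.$$
By statement 3, at least three quarters of every suspect set lies in $X$.

*The attack.* By averaging, we can fix the sets $B_A$ and $A(y)$ so that the rule never selects more than $\varepsilon n$ cells, and so that the following implication holds with probability at least 0.99. If $d(X,Z)\le\eta n$, then a suspect set exists, and every suspect set has at least three quarters of its cells in $X$.

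Suppose that $\mathbb E\,d(X,Z)<pn/1000=\eta n/10$. By Markov's inequality, $d(X,Z)\le\eta n$ with probability at least 0.9. The adversary takes the first suspect set, if there is one, and names a uniformly random cell in it. The output shows 0 in this cell. Yet the adversary names a true 1 with probability at least $0.89\cdot\frac34>\frac12$. Against a 2-concealing wrapper, this probability would be at most $1/2$. □
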